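# Message Formats for Stable Local Computation with Gaussian Potentials: An Exponential Lower Bound and a Matching Scheme

Claude

*Autonomous unpublished manuscript*

**Abstract:** This article asks what a Gaussian message must contain if posterior variances are to be computed stably, at a precision independent of the parameter values. Suppose that one message crosses a separator of $w$ variables, and that its floating-point numbers approximate algebraic functions of the separator covariance matrix, taken from a fixed list. We prove that the least possible total degree of the list lies between $w2^{w-2}$ and $w2^{w-1}$. A fixed list of covariances, regression coefficients and conditional variances must therefore be exponentially long. Regressions along one elimination order chosen by pivoting fail already for six variables.

We also give a scheme for mixed Bayesian networks that passes tables of minors. It permits deterministic relations, provided the evidence has a nonsingular covariance matrix for each discrete configuration. After a small random relative perturbation of the parameters, with high probability it finds the variances of all posterior mixture components to high relative accuracy. For cliques of bounded size it loses only logarithmically many digits, however ill-conditioned the network is.

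**Key words:** Backward stability, Bayesian networks, CG distributions, junction trees, lower bounds, minors, smoothed analysis.

## 1 Introduction

Propagation schemes for conditional Gaussian (CG) networks differ largely in the numbers they use to represent a potential. Lauritzen (1992) alternated between canonical and moment characteristics, which proved numerically unreliable. Lauritzen and Jensen (1999) proposed to store only probabilities, means, regression coefficients and covariances, and thereby also accommodated deterministic relations. Cowell (2005) and Madsen (2008) work with univariate regressions, in the manner of Shachter and Kenley (1989). Kalman filtering has seen a similar passage from covariances to triangular factors (Kaminski *et al.* 1971; Bierman 1977).

We show that this programme has a limit. Call a computation stable if its result is nearly correct for a network whose parameters differ from the given ones by small relative amounts. Theorem 1 shows that a fixed format for the message across a separator can be stable only if its total degree is exponential in the size of the separator, and determines this degree within a factor of two. Theorem 2 shows that pivoting does not rescue the regression formats. In both theorems the cliques may compute exactly, so the failure lies in the representation.

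Tables of exponential size are also sufficient, throughout a junction tree. Theorem 3 analyses a scheme in which combination and marginalization are always defined and involve no division, generalized inverse or test for zero. After a random perturbation, its loss of precision in the variances is independent of the parameter values. The bounds for means and discrete probabilities involve in addition the Mahalanobis distance of the evidence. The evidence is assumed to have a density for each discrete configuration.

The classical error analyses of filters and generalized least squares are normwise (Paige 1979; Verhaegen and Van Dooren 1986), and their perturbations need not respect missing edges or zero variances. Iterative refinement gives componentwise stability, but under a restriction on conditioning (Skeel 1980). Our use of random perturbations follows Sankar *et al.* (2006) and especially Cheung and Cucker (2013), who bounded smoothed componentwise condition numbers of sparse matrices and deduced accuracy for triangular systems. Good conditioning is not enough here, as the variances in our lower bounds are insensitive to the parameters.

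Several tools are borrowed. Parlett and Dhillon (2000) studied representations that determine their answers to high relative accuracy, and Demmel *et al.* (2008) derived obstructions to accuracy from varieties and dominant terms. Minors are propagated for numerical reasons in the compound matrix method (Ng and Reid 1979), and along tree decompositions in exact computation (Cifuentes and Parrilo 2016). We use the notation of Berezin (1966) and fractional moments in the style of Aizenman and Molchanov (1993).

The lower bounds concern a single message of the specified kinds. They leave open whether another adaptive code, or repeated exchanges, can be stable at a cost polynomial in the clique size. We have not optimized the constants in Theorem 3 and make no claim about practical speed.

## 2 Networks and their perturbations

We consider a Bayesian network with $n$ nodes in which discrete nodes have only discrete parents. A continuous node $v$ has conditional distribution

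$$\mathcal N\Big(\alpha_v(i)+\sum_a\beta_{va}(i)Y_a,\ \gamma_v(i)\Big),\qquad \gamma_v(i)\ge0,$$

where $i$ is the configuration of its discrete parents and $a$ runs through its continuous parents. The list of all $\alpha$, $\beta$ and $\gamma$ is denoted by $\theta$. A network without discrete nodes is *Gaussian*.

Evidence $Y_E=y_E$ is *regular* if the covariance matrix of $Y_E$ is nonsingular for every discrete configuration. Deterministic nodes may occur, and may be observed. Regularity excludes only the case where the model forces a linear relation among the observations themselves.

Fix $0<\varepsilon\le1$. The *neighbourhood* $B_\varepsilon(\theta_0)$ consists of the networks obtained by multiplying each parameter of $\theta_0$ by a factor in $[e^{-\varepsilon},e^{\varepsilon}]$. Zero parameters remain zero, and the evidence and the discrete probabilities are unchanged. In a *random member* of the neighbourhood, the logarithms of the factors are independent and uniform. Evidence that is regular for $\theta_0$ is almost surely regular for a random member, since the relevant determinants are analytic and nonzero at the centre.

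Floating-point numbers have unrestricted exponents. When an algorithm is analysed, each input and each operation may incur any relative error of size at most $u$ (Higham 2002). We write $\Sigma[I,J]$ for the minor of $\Sigma$ with rows $I$ and columns $J$.

## 3 Messages and their formats

### 3.1 Stable protocols

A *cut of width $w$* divides the nodes of a Gaussian network between a *sender* and a *receiver*. The sender's nodes form an ancestral set, are unobserved, and have zero intercepts. They influence the receiver's nodes only through a set $S$ of $w$ of them. The potential to be sent is thus $\mathcal N(0,\Sigma)$, where $\Sigma$ is the covariance matrix of $Y_S$.

Each party knows its own parameters, and the receiver knows the evidence. After one message, the receiver must report the posterior variance of a designated unobserved node of its own. Both parties may compute without restriction and may share random numbers.

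Such a protocol, for a given graph, is *stable* if the following holds for every $\theta_0$ with regular evidence. When the protocol is run on a random member $\theta$ of $B_\varepsilon(\theta_0)$, with probability at least $9/10$ the report is within a factor 2 of the exact variance for some network in $B_\varepsilon(\theta)$. This is weaker than componentwise backward stability, as it allows a forward error and an exceptional set too.

Without some restriction the sender could transmit its entire subnetwork. We therefore require the numbers in the message to describe $\Sigma$. A *format* is a finite set of nonzero real polynomials

$$P(\Sigma,z)=\sum_j g_j(\Sigma)z^j .$$

Its *degree* is the sum of the total degrees of all the nonzero coefficients $g_j$, over all its polynomials. A real number is *admissible* if it is a root of some $P(\Sigma,\cdot)$.

A message consists of $L$ arbitrary bits and at most $L$ floating-point numbers with $L$-bit mantissas. Each of these numbers must be zero or, in absolute value, within a factor $L$ of an admissible number. The sender may choose freely which numbers to send. The constant $L$ may depend on the graph, the format and $\varepsilon$, but not on the parameter values. A format is *sufficient* if every cut of width $w$ has a stable protocol using it.

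**Theorem 1** *For every $w\ge1$ and $0<\varepsilon\le1$, a sufficient format has degree at least $w2^{w-2}$. The format consisting of the principal minors of $\Sigma$ is sufficient and has degree $w2^{w-1}$.*

A ratio of polynomials $p/q$, or its square root, contributes $\deg p+\deg q$ to the degree. Covariances, precisions, regression coefficients and conditional variances are ratios of minors and contribute at most $2w$ each. A sufficient list of such quantities therefore has at least $2^{w-3}$ members. The eigenvalues of $\Sigma$ together contribute only $w(w+1)/2$.

We prove the lower bound now, and sufficiency in Subsection 5.4. The notation $x\asymp y$ will mean that $|x/y|$ lies between positive constants when a parameter $\gamma$ is small enough. The constants never depend on the integer $\ell$ introduced below, although the threshold for $\gamma$ may.

### 3.2 The lower bound

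Consider a sufficient format of degree $d$. For a $w\times w$ matrix $F$ put

$$\Sigma(F,\gamma)=F\,\mathrm{diag}(1,\gamma,\dots,\gamma^{w-1})\,F^\top .$$

Every positive definite matrix has this form. Hence each nonzero coefficient $g$ of the format has an expansion

$$g\{\Sigma(F,\gamma)\}=\gamma^{a(g)}\{g^*(F)+O(\gamma)\},\tag{1}$$

where $g^*$ is a nonzero polynomial of degree at most $2\deg g$. Let $G$ be the product of all the $g^*$, so that $\deg G\le2d$.

For $T\subseteq\{1,\dots,w\}$ let $\Delta_T(F)$ be the minor of $F$ with rows $T$ and columns $1,\dots,|T|$, with $\Delta_\emptyset=1$. For nonempty $T$ these polynomials are irreducible and pairwise nonproportional, and their degrees sum to $w2^{w-1}$. It is thus enough to show that each of them divides $G$.

Suppose that $\Delta_T$ does not. Put $r=|T|$, $t=\max T$ and $T'=T\setminus\{t\}$. Give the sender independent variables $Z_j\sim\mathcal N(0,\gamma^{j-1})$ for $1\le j\le w$, and separator variables

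$$Y_a=\sum_jc_{aj}Z_j\quad(a\ne t),\qquad Y_t=\sum_{a\in T'}c_aY_a+\zeta Z_r+\sum_{j>r}c_{tj}Z_j .$$

All the constants $c$ are nonzero. We choose the square matrix $(c_{aj})_{a\in T',\,j<r}$ so strongly diagonally dominant that it remains nonsingular throughout the $2\varepsilon$-neighbourhood. The receiver observes exact copies of the variables in $T'$ and must find the variance of a copy of $Y_t$. This evidence is regular.

Let $\omega$ denote the random factors. In the perturbed network $\Sigma=\Sigma(F,\gamma)$, where

$$F=F(\omega,\zeta)=F(\omega,0)+O(\zeta),$$

the factors of the variances having been absorbed in the columns of $F$. Throughout the $2\varepsilon$-neighbourhood we have $\Delta_{T'}\asymp1$ and, by row reduction, $\Delta_T\asymp\zeta$. The Cauchy–Binet formula gives

$$\mathrm{Var}(Y_t\mid Y_{T'})=\frac{\Sigma[T,T]}{\Sigma[T',T']}=\gamma^{r-1}\,\frac{\Delta_T^2+O(\gamma)}{\Delta_{T'}^2+O(\gamma)} .$$

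We use the $\ell$ values $\zeta=\gamma^{k/(4\ell)}$, $k=1,\dots,\ell$. For these the variance is $\asymp\gamma^{r-1}\zeta^2$. When $\gamma$ is small, no report is therefore acceptable for two values of $k$.

Next we show that $G\{F(\omega,0)\}$ is not identically zero. As $\omega$ varies, the entries of $F(\omega,0)$ other than $F_{tr}$ cover an open set, while $F_{tr}$ is determined by the equation $\Delta_T=0$, which is linear in $F_{tr}$. Divide $G$ by $\Delta_T$ as polynomials in $F_{tr}$, over the rational functions of the other entries. If $G\{F(\omega,0)\}$ vanished identically, the remainder would vanish on an open set and hence be zero. Gauss's lemma would then give $\Delta_T\mid G$.

The function $G\{F(\omega,0)\}$ is analytic, so it is nonzero almost everywhere. There is consequently a set $\Omega$ of probability at least $9/10$ on which every $g^*\{F(\omega,0)\}$ is bounded away from zero. By (1),

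$$g(\Sigma)\asymp\gamma^{a(g)}\qquad\text{for all }\omega\in\Omega\text{ and all }k .$$

If $z\ne0$ is a root of $\sum_jg_j(\Sigma)z^j$, the two largest terms of the sum have a bounded ratio. If their indices are $i$ and $j$, then

$$z\asymp\gamma^{\{a(g_i)-a(g_j)\}/(j-i)} .$$

Only finitely many powers of $\gamma$ occur here, and only boundedly many floating-point numbers lie within a bounded factor of each. For a given small $\gamma$, the messages that can be sent when $\omega\in\Omega$ therefore number at most some $L'$ independent of $\ell$ and $\gamma$.

Fix $\omega\in\Omega$ and the random numbers of the protocol. The receiver's own data do not depend on $k$. It can thus make at most $L'$ different reports, and it succeeds for at most $L'$ values of $k$. The probability of success, averaged over $k$, is at most $1/10+L'/\ell$. Taking $\ell=2L'$ contradicts stability. $\square$

For rational quantities the failure is easy to quantify. With $\ell=2$ and $\omega\in\Omega$, formula (1) shows that their exact values in the two networks agree to relative accuracy $O(\gamma^{1/8})$. The two variances differ by a factor of order $\gamma^{-1/4}$.

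### 3.3 Pivoting

A scheme that chooses its elimination order from the data draws on exponentially many quantities, so Theorem 1 does not exclude it. In a *pivoted protocol* the sender chooses an ordering of $S$ by any rule. When $\Sigma$ is nonsingular, the admissible numbers are the entries of

$$\Sigma_{TT}^{-1},\qquad\Sigma_{HT}\Sigma_{TT}^{-1},\qquad\Sigma_{HH}-\Sigma_{HT}\Sigma_{TT}^{-1}\Sigma_{TH},\tag{2}$$

where $T$ runs through *all* initial segments of the ordering, including $\emptyset$ and $S$, and $H=S\setminus T$. Messages are otherwise as before.

The sender may thus transmit at once the moment form, the canonical form, every head and tail decomposition along the ordering, and the univariate regressions. The proof also applies if products of boundedly many of these numbers and their square roots are admitted, which covers the corresponding Cholesky factors.

**Theorem 2** *There is a graph with 13 nodes and a cut of width 6 for which no pivoted protocol is stable, whatever the values of $L$ and $0<\varepsilon\le1$.*

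*Proof.* The sender has independent standard normal variables $Z_1,Z_2$ and, for $j=1,2,3$,

$$X_j=Z_1+100^jZ_2,\qquad Y_j\sim\mathcal N(X_j,\gamma),\qquad Y_{j'}\sim\mathcal N(X_j+\zeta_jZ_2,\gamma).$$

The separator consists of the three *pairs* $\{j,j'\}$. The receiver has two deterministic nodes, each with all of $S$ as parents. In *query $j$* their coefficients are such that the receiver observes a copy of $Y_j$ and seeks the variance of a copy of $Y_{j'}$. We take $\zeta_j=\gamma^{k_j/(4\ell)}$ with $k\in\{1,\dots,\ell\}^3$.

In a perturbed network $\Sigma=FF^\top+\gamma\,\mathrm{diag}(h)$, where $F$ is a $6\times2$ matrix with positive entries and $h_a\asymp1$. Write $[a,b]$ for the determinant of rows $a$ and $b$ of $F$. Then $[j,j']\asymp\zeta_j$. If $a$ and $b$ belong to different pairs, $[a,b]\asymp1$, because $e^4<100$.

Every entry of $\Sigma$ is $\asymp1$. Write $h_I=\prod_{a\in I}h_a$. For $|I|\ge2$, and for $C\ne\emptyset$ and distinct $a,b\notin C$, the Cauchy–Binet formula gives

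$$\Sigma[I,I]=\gamma^{|I|-2}\Big\{\sum_{\{c,c^*\}\subseteq I}h_{I\setminus\{c,c^*\}}[c,c^*]^2+O(\gamma)\Big\},\tag{3}$$

$$\Sigma[C\cup a,C\cup b]=\pm\gamma^{|C|-1}\Big\{\sum_{c\in C}h_{C\setminus c}\,[c,a][c,b]+O(\gamma)\Big\}.\tag{4}$$

By (3), the answer to query $j$ is $\asymp\zeta_j^2$, and this remains true in the $2\varepsilon$-neighbourhood. No report is thus acceptable for two values of $k_j$.

The braces in (3) are $\asymp1$ unless $I$ is a pair. The braces in (4) are $\asymp1$ if $C$ has an element outside the pairs of $a$ and $b$. Indeed, the terms from such elements are $\asymp1$ and the other terms tend to zero. The large terms have a common sign, because either $a$ and $b$ form a pair or all these elements belong to the third pair. We call the remaining minors of types (3) and (4) *exceptional*. Each of them involves at most two pairs.

Given an ordering, let $j$ be the last pair to make its first appearance. An initial segment that meets pair $j$ then meets all three pairs. We claim that every entry of (2) changes by at most a bounded factor when $k_j$ alone is varied.

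Each entry is, up to sign, a minor divided by $\Sigma[T,T]$. The principal minors that occur have index sets differing from $T$ by at most one element. The others have the form $\Sigma[C\cup a,C\cup b]$ with $C\subseteq T\subseteq C\cup\{a,b\}$. Only exceptional minors involving pair $j$ need attention.

The principal minor on pair $j$ cannot occur, since $T$ would meet that pair and at most one other. For an exceptional minor of type (4), $T$ lies within two pairs and therefore misses pair $j$, as does $C$. We may then suppose that $b$ belongs to pair $j$ and that $C$ consists of the partner $c$ of $a$. The minor is $\pm[c,a][c,b]+O(\gamma)\asymp\zeta_i$, where $i\ne j$ is the pair of $a$. This proves the claim.

Now fix the perturbation and the random numbers of the protocol. Given the ordering and the two indices other than $k_j$, the claim allows at most $L'$ messages, with $L'$ independent of $\ell$. Query $j$ then succeeds for at most $L'$ values of $k_j$. The sender does not know the query, so at most $720L'\ell^2$ triples $k$ succeed on all three queries. Stability requires the expected number of such triples to be at least $7\ell^3/10$, which is impossible for large $\ell$. $\square$

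## 4 Tables of minors

### 4.1 Combination and marginalization

We first consider a Gaussian network with unobserved nodes $U$. Insert the evidence in the residual of each node $v$, observed or not, and write

$$y_v-\alpha_v-\sum_a\beta_{va}y_a=b_{v0}+\sum_{a\in U}b_{va}y_a .$$

The elements of $U\cup\{0\}$ are called *columns*. The *domain* of $v$ consists of $0$ and the unobserved members of its family.

Introduce symbols $\xi_a,\eta_a$ for each column. All these symbols anticommute and have square zero. The potential of $v$ is

$$\phi_v=\gamma_v+\Big(\sum_ab_{va}\xi_a\Big)\Big(\sum_ab_{va}\eta_a\Big).\tag{5}$$

A general potential on $s$ columns is a linear combination of the monomials $\xi_I\eta_J$ with $|I|=|J|$. It is stored as a table of at most $4^s$ coefficients.

*Combination* is multiplication, and takes $O(9^s)$ arithmetic operations. It is commutative because all monomials have even degree. To *marginalize* over $a$, retain the monomials containing both $\xi_a$ and $\eta_a$ and remove the factor $\xi_a\eta_a$.

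The factors $\xi_a\eta_a$ commute with everything. Hence marginalizations commute with each other, and with multiplication by a potential not involving the column concerned. These are the axioms of Shenoy and Shafer (1990), so marginals of $\phi=\prod_v\phi_v$ can be found by passing messages.

**Example 1** Let $Y_1\sim\mathcal N(0,1)$ and $Y_2\sim\mathcal N(Y_1,\gamma)$. Then

$$\phi=\gamma+(1+\gamma)\xi_1\eta_1-\xi_1\eta_2-\xi_2\eta_1+\xi_2\eta_2+\xi_1\eta_1\xi_2\eta_2 .$$

The table holds the covariances up to sign. It also holds the determinant $\gamma$, which survives when $1+\gamma$ is rounded to 1. $\square$

### 4.2 Reading the results

Let $D$ be the determinant of the covariance matrix of $Y_E$, and let $Q$ be the squared Mahalanobis distance of $y_E$ from its mean. Without evidence, $D=1$ and $Q=0$. The density of regular evidence is

$$(2\pi)^{-|E|/2}D^{-1/2}e^{-Q/2}.\tag{6}$$

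If $x\in U$ has posterior mean $\mu$ and variance $\sigma^2$, then

$$\phi^{\downarrow\{x,0\}}=D\big\{\sigma^2+\xi_x\eta_x-\mu(\xi_x\eta_0+\xi_0\eta_x)+(\mu^2+\sigma^2Q)\,\xi_0\eta_0+Q\,\xi_x\eta_x\xi_0\eta_0\big\},\tag{7}$$

and $\phi^{\downarrow\{0\}}=D(1+Q\,\xi_0\eta_0)$.

To verify this, suppose first that all $\gamma_v>0$, and put $K=\sum_vb_vb_v^\top/\gamma_v$. The second term of (5) has square zero, so

$$\phi=\Big(\prod_v\gamma_v\Big)\exp(\xi^\top K\eta).$$

If $K'$ is the Schur complement of $K_{aa}$, then

$$\exp(\xi^\top K\eta)=\exp(\xi^\top K'\eta)\,\{1+(K\xi)_a(K\eta)_a/K_{aa}\},$$

whose marginal over $a$ is $K_{aa}\exp(\xi^\top K'\eta)$. Repeating this, the left-hand side of (7) becomes $c\exp(\xi^\top G\eta)$, where $G$ is the Schur complement on $\{x,0\}$ and $cG_{xx}=\det K_{UU}\prod_v\gamma_v$.

Ordinary Gaussian integration of the joint density gives

$$D=cG_{xx},\qquad\sigma^2=1/G_{xx},\qquad\mu=-G_{x0}/G_{xx},\qquad Q=\det G/G_{xx}.$$

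Expanding the exponential yields (7), and the marginal to $\{0\}$ is found in the same way. Both sides are continuous in the parameters where $D>0$, so the formulae extend to zero variances.

### 4.3 Propagation in mixed networks

Take a junction tree with at most $n$ cliques and a strong root. This means that whenever a separator contains a continuous node, the adjacent clique further from the root has no discrete nodes outside the separator. From now on $w\ge1$ bounds the number of continuous nodes in a clique, and $s=w+1$. We let $N$ be $n$ times the largest number of discrete configurations of a clique.

Delete the edges whose separators have no continuous nodes, and call the resulting subtrees *pieces*. All discrete nodes of a piece lie in its top clique. Each continuous node occurs in just one piece, which also contains its family. Given the discrete variables, the pieces are therefore independent Gaussian networks.

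Within a piece, attach a new leaf for each continuous node $v$ to a clique containing its family, and let the leaf send $\phi_v$. Duplicate cliques until every vertex has degree at most three. The resulting tree has at most $4n$ vertices. An edge $e$ carries a set $S_e$ of at most $s$ columns, namely $0$ and the unobserved continuous nodes common to its ends. The scheme is as follows.

1. For each piece and each discrete configuration of its top clique, pass Shenoy–Shafer messages in both directions. Read off $D$, $Q$ and every $\mu$ and $\sigma^2$ as in Subsection 4.2.
2. Enter (6) as a likelihood in the top clique of the piece. Then propagate the discrete tables, with any discrete evidence, in the Shenoy–Shafer architecture.

The full posterior marginal of a continuous node is the mixture of the distributions $\mathcal N(\mu,\sigma^2)$ from step 1, with the weights from step 2. The total cost is $O(9^wN)$ operations.

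## 5 Rounding errors

**Theorem 3** *There is an absolute constant $c$ with the following property. Let $\theta_0$ be a mixed network with regular evidence, let $0<\varepsilon,\delta\le1$, and put*

$$\Lambda=\Big(\frac{2N}{\varepsilon\delta}\Big)^{cw}.$$

*With probability at least $1-\delta$, a random member $\theta$ of $B_\varepsilon(\theta_0)$ is such that, for every $u\le1/\Lambda$ and all rounding errors of size at most $u$, every result of step 1 satisfies*

$$|\hat\sigma^2-\sigma^2|\le\Lambda u\,\sigma^2,\qquad|\hat D-D|\le\Lambda u\,D,\qquad|\hat Q-Q|\le\Lambda u\,Q,$$

$$|\hat\mu-\mu|\le\Lambda u\,(\mu^2+\sigma^2Q)^{1/2}.$$

*Here hats denote computed values, and exact values refer to $\theta$.*

*Further, let $Q_+$ be the sum of $Q$ over the pieces, and let $q\ge1$ be such that the posterior expectation of $\exp(Q_+/q)$ under $\theta$ is at most 2. On the same event, if $\Lambda uq\le1$, the probabilities from step 2 have absolute error at most $\Lambda uq$.*

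Thus $O\{w\log(2N/\varepsilon\delta)\}$ bits are lost in step 1. If the algorithm draws the perturbation itself, its results are, with high probability, close to the exact results for a neighbour of the given network. Only the leading digits of the random factors are needed, since the theorem allows the input to be rounded.

The tables contain numbers of both signs, so cancellation must be controlled. The idea is that rescaling a variable on one side of a separator is a relative perturbation of the network, and that it multiplies different entries of the message by different monomials. Severe cancellation cannot persist under random rescalings of this kind.

### 5.1 Expanding the error

Fix a piece, a discrete configuration, and a *target* clique at which the marginal to $\{x,0\}$ or $\{0\}$ is computed. Direct all edges towards the target. A vertex is *behind* an edge if it is on the sending side.

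An *assignment* of a set of columns $A$ is an injection $f$ from $A$ into the continuous nodes, such that $a$ is in the domain of $f(a)$. Order the nodes and the columns, and take orthonormal vectors $\mathbf e_R$ indexed by sets of nodes. Put

$$\psi_f=\mathrm{sgn}(f)\prod_{a\in A}b_{f(a)a}\prod_{v\notin f(A)}\sqrt{\gamma_v}\ \ \mathbf e_{f(A)},\qquad\psi_A=\sum_f\psi_f .$$

A term in the expansion of $\prod_v\phi_v$ corresponds to a pair of assignments $f,g$ with the same image, one for the $\xi$ and one for the $\eta$. Apart from a sign depending only on $A$ and $B$, the coefficient of $\xi_A\eta_B$ in $\phi$ is therefore

$$\sum_{f,g}\langle\psi_f,\psi_g\rangle=\langle\psi_A,\psi_B\rangle .$$

Every coefficient in (7) has this form, with $A$ and $B$ among the four sets containing $U\setminus\{x\}$.

For an edge $e$ let

$$I_e(f)=\{a\in A\cap S_e:\text{ the leaf }f(a)\text{ is behind }e\}.$$

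The term $(f,g)$ passes along $e$ in the table entry $(I_e(f),I_e(g))$. For a set $X$ of vertices, call two assignments of $A$ *equivalent* if they have the same $I_e$ on every edge incident with $X$. Define

$$M_A(X)=\sum_{\text{classes }\mathcal C}\Big\|\sum_{f\in\mathcal C}\psi_f\Big\|,\qquad R_A(\rho)=\sum_{X\ne\emptyset}\rho^{|X|}M_A(X)^2 .$$

At a clique, each computed entry is a signed sum of products of incoming entries. Rounding multiplies each product by a factor $1+\kappa$, where $\kappa$ depends on the product and $|\kappa|=O(9^su)$. At a leaf, each entry is likewise the exact entry times a factor $1+\kappa$. Suppose that every $|\kappa|\le\rho$.

Unfolding the computation, we see that the computed value of $\langle\psi_A,\psi_B\rangle$ is

$$\sum_{f,g}\langle\psi_f,\psi_g\rangle\prod_{\text{vertices }z}\{1+\kappa_z(f,g)\},$$

where $\kappa_z(f,g)$ depends only on $I_e(f)$ and $I_e(g)$ for the edges at $z$. Expand the product. For a given set $X$ of vertices, $\prod_{z\in X}\kappa_z$ is constant on each pair of equivalence classes. The absolute error is consequently at most

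$$\sum_{X\ne\emptyset}\rho^{|X|}M_A(X)M_B(X)\le\{R_A(\rho)R_B(\rho)\}^{1/2}.\tag{8}$$

No terms of higher order have been neglected.

### 5.2 Rescaling the separators

**Lemma 1** *Let $P(t)=\sum_It^Ip_I$ be a nonzero polynomial with coefficients in a Euclidean space, of degree at most one in each of $t_1,\dots,t_k$. Let the $\log t_j$ be independent and uniform on $[-\tau,\tau]$, where $0<\tau\le1$. Then for every $I$,*

$$\mathbf E\big(\|t^Ip_I\|/\|P(t)\|\big)^{1/2}\le(3/\sqrt\tau)^k .$$

*Proof.* Consider first one variable. For $p\ne0$, projection on $p$ gives

$$\|p\|/\|p+tp'\|\le|1+\lambda t|^{-1},\qquad\lambda=\langle p,p'\rangle/\|p\|^2 .$$

If $\lambda\ge0$ this is at most 1. Otherwise $|1+\lambda t|=|1-e^y|\ge\min(|y|,1)/2$, where $y$ is uniform on an interval of length $2\tau$. The expectation of $\min(|y|,1)^{-1/2}$ is greatest when the interval is centred at zero. Hence

$$\mathbf E|1+\lambda t|^{-1/2}\le\frac{\sqrt2}{2\tau}\int_{-\tau}^{\tau}|y|^{-1/2}\,dy<\frac3{\sqrt\tau}.$$

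The same bound applies to $\|tp'\|/\|p+tp'\|$, since $1/t$ is distributed as $t$.

In general we may assume $p_I\ne0$. Let $P_j$ be the sum of those terms of $P$ whose exponents of $t_1,\dots,t_j$ agree with $I$. The ratio in the lemma is $\prod_j\|P_j\|/\|P_{j-1}\|$. Its $j$th factor does not depend on $t_1,\dots,t_{j-1}$, and as a function of $t_j$ it has one of the two forms just treated. Integrate over $t_1,t_2,\dots$ in turn. $\square$

**Lemma 2** *Let $0<\delta'\le1$, and put*

$$\tau=\frac{\varepsilon\delta'}{16n^3},\qquad\rho_0=\Big(\frac{\delta'}{16n}\Big)^4\Big(\frac\tau{36}\Big)^{6s}.$$

*For each $A$, a random member of $B_\varepsilon(\theta_0)$ satisfies $R_A(\rho_0)\le\|\psi_A\|^2$ with probability at least $1-\delta'$.*

*Proof.* For each edge $e$ and each $a\in S_e$, take an independent variable $t_{ea}$ as in Lemma 1. Let $h_{va}$ be the product of the $t_{ea}$ over the edges with $a\in S_e$ that have the leaf $v$ behind them. For an observed node $a$ put $h_{va}=h_{v0}$. Given $\theta$, define a network $\theta(t)$ with parameters

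$$\alpha_vh_{v0}/h_{vv},\qquad\beta_{va}h_{va}/h_{vv},\qquad\gamma_v/h_{vv}^2 .$$

Whether or not $v$ is observed, this replaces $b_{va}$ by $b_{va}h_{va}/h_{vv}$ for every column $a$. Each $\psi_f$ is therefore multiplied by

$$\Big(\prod_vh_{vv}^{-1}\Big)\prod_e\prod_{a\in I_e(f)}t_{ea}.\tag{9}$$

The first factor is common to all $f$ and cancels in the ratios below.

Keep $\theta$ fixed. If all $\psi_f$ vanish, the required inequality holds for every $\theta(t)$. Otherwise $\psi_A\ne0$ for almost all $t$, because the edges at the leaves give different assignments different monomials in (9).

For a set $X$, condition on the variables of the edges not incident with $X$. At most $3s|X|$ variables remain. By (9), the terms of $\psi_A$ as a polynomial in these variables are exactly the sums over the equivalence classes. There are at most $2^{3s|X|}$ such terms. Lemma 1 and the subadditivity of the square root give, at $\theta(t)$,

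$$\mathbf E\{M_A(X)/\|\psi_A\|\}^{1/2}\le(6/\sqrt\tau)^{3s|X|}.$$

By the subadditivity of the fourth root,

$$\mathbf E\Big\{\frac{R_A(\rho_0)}{\|\psi_A\|^2}\Big\}^{1/4}\le\sum_{X\ne\emptyset}\Big(\frac{\delta'}{16n}\Big)^{|X|}\le\Big(1+\frac{\delta'}{16n}\Big)^{4n}-1\le\frac{\delta'}2 .$$

Thus, for every $\theta$, the inequality fails at $\theta(t)$ with probability at most $\delta'/2$.

Finally let $\theta$ be random. Only the parameters of the chosen piece and configuration matter, and there are at most $ns\le2n^2$ of them. For fixed $t$, the map $\theta\mapsto\theta(t)$ translates the logarithm of the absolute value of each nonzero parameter by at most $8n\tau$. The total variation distance between the distributions of $\theta$ and $\theta(t)$ is then at most

$$2n^2\cdot\frac{8n\tau}{2\varepsilon}=\frac{\delta'}2 .$$

The lemma follows. $\square$

### 5.3 Proof of Theorem 3

We must first bound the errors at the leaves, where cancellation is possible only in $b_{v0}$. This is a sum of at most $s$ terms. Apart from $y_v$, which occurs when $v$ is observed, each nonzero term carries its own independent random factor.

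Let $p$ be such a term and put $\lambda=\varepsilon\delta/(3sN)$. Given the other terms, the event $|b_{v0}|\le\lambda|p|$ confines $\log|p|$ to an interval of length at most $\log\{(1+\lambda)/(1-\lambda)\}\le3\lambda$. There are at most $sN$ random terms in the whole network. With probability at least $1-\delta/2$, none of these events occurs.

In that case the absolute values of the terms in $b_{v0}$, including $y_v$, sum to at most $(1+2s/\lambda)|b_{v0}|$. We may then take

$$\rho=O\{(9^s+s^2/\lambda)u\}$$

in (8).

Next apply Lemma 2 with $\delta'=\delta/(12N)$. For each piece and configuration we need four sets $A$ for each unobserved node, and two for the marginal to $\{0\}$. This makes at most $6N$ applications, and all succeed with probability at least $1-\delta/2$.

For $\rho\le\rho_0$ we have $R_A(\rho)\le(\rho/\rho_0)R_A(\rho_0)$. By (8), every required coefficient $\langle\psi_A,\psi_B\rangle$ then has error at most

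$$\Lambda_1u\,\|\psi_A\|\,\|\psi_B\|,\qquad\Lambda_1=(2N/\varepsilon\delta)^{O(w)}.$$

The coefficients $D\sigma^2$, $D$ and $DQ$ have $A=B$, so their relative errors are at most $\Lambda_1u$. By (7), the error in $D\mu$ is at most $\Lambda_1uD(\mu^2+\sigma^2Q)^{1/2}$. Taking ratios and choosing $c$ large enough proves the assertions about step 1.

Step 2 adds and multiplies nonnegative numbers and then normalizes. Each term meets $O(N)$ roundings, so this step contributes a relative error $O(Nu)$. The errors in (6) multiply the weight of a full discrete configuration by $e^h$, where $|h|\le\kappa(1+Q_+)$ and $\kappa=O(n\Lambda_1u)$. If $\kappa q\le1$, convexity gives, under the posterior distribution,

$$\mathbf E|e^h-1|\le\kappa q\,\mathbf E\{e^{(1+Q_+)/q}-1\}\le(2e-1)\kappa q .$$

For $\kappa q$ small, the normalized probabilities therefore change by $O(\kappa q)$. A further increase of $c$ completes the proof. $\square$

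### 5.4 Sufficiency of the principal minors

We return to a cut with separator $S$ and complete the proof of Theorem 1. Use the tree with two cliques, one holding the sender's nodes and the other holding $S$ and the receiver's nodes. Expand it as in Subsection 4.3, and let $e$ be the edge across the cut.

When all the sender's variances $\gamma_v$ are positive, the calculation in Subsection 4.2 shows that the message on $e$ is

$$\det\Sigma\ \exp(\xi^\top\Sigma^{-1}\eta).$$

By Jacobi's identity its entries are $m_{IJ}=\pm\Sigma[S\setminus J,S\setminus I]$, and by continuity this holds in general. As $\Sigma$ is positive semidefinite, $|m_{IJ}|\le|m_{II}m_{JJ}|^{1/2}$.

The sender transmits the principal minors as floating-point numbers with relative error $u$. It uses the arbitrary bits for the ratios $m_{IJ}/|m_{II}m_{JJ}|^{1/2}\in[-1,1]$, to absolute accuracy $u$, with $0/0$ read as 0. The receiver recovers each $m_{IJ}$ with error $O(u)|m_{II}m_{JJ}|^{1/2}$ and continues exactly.

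Let $A$ be $U$ or $U\setminus\{x\}$. By Laplace expansion, the sum of the $\psi_f$ with $I_e(f)=I$ factorizes as $\chi_I\otimes\chi'_I$. The factors belong to the sender and the receiver respectively, and $m_{IJ}=\pm\langle\chi_I,\chi_J\rangle$. Hence

$$\|\psi_A\|^2=\sum_{I,J}\pm m_{IJ}\langle\chi'_I,\chi'_J\rangle .$$

The error in this sum is at most

$$O(u)\Big(\sum_I\|\chi_I\|\,\|\chi'_I\|\Big)^2\le O(u)\,M_A(\{z\})^2,$$

where $z$ is an end of $e$.

Apply Lemma 2 with $\delta'=1/20$ and $s=n+1$. With probability at least $9/10$ the error is $O(u/\rho_0)\|\psi_A\|^2$ for both choices of $A$. The variance is the ratio of these two squared norms. It is therefore correct within a factor 2 once $u$ is below a threshold depending only on $n$ and $\varepsilon$. Finally, the degrees of the principal minors sum to $\sum_{T\subseteq S}|T|=|S|\,2^{|S|-1}$. $\square$

We end by showing why logarithmic precision cannot give accurate results for every unperturbed network.

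**Example 2** Let $Z\sim\mathcal N(0,1)$ and $X_0=0$, and let $X_k=2X_{k-1}+a_kZ$ for $k\le m$, with $a_k\in\{0,1\}$. Then $X_m=aZ$, where $a$ is the integer with binary digits $a_k$. On the other side of the separator $\{Z,X_m\}$, construct $X'_m=a'Z$ in the same way and add the node $X_m-X'_m$. No clique needs more than three nodes.

The last node has variance $(a-a')^2$. A deterministic scheme that always finds it within a factor 2 from one message must send different messages for different $a$, and so needs $m$ bits. After a random perturbation of relative size $m^{-10}$, Theorem 3 finds all the variances to relative accuracy $m^{-10}$, with probability $1-m^{-10}$, using mantissas of $O(\log m)$ bits. $\square$
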